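# The Exact Penalty Threshold of the Proximal Primal Dual Algorithm: Convergence, Divergence, and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong showed that the proximal primal dual algorithm (Prox-PDA) finds stationary points of smooth nonconvex linearly constrained problems once its penalty parameter $\beta$ is large enough. We determine how large. Let the curvature of the objective lie in $[-m,L]$ and let $\sigma$ be the spectral gap of the constraint, both measured in the metric of the algorithm. Set $\beta_*=\max\{m/\sigma,\sqrt{mL/\sigma}\}$. Prox-PDA can fail whenever $\beta<\beta_*$, and it converges whenever $\beta>2\beta_*$. For $\sigma\le1/10$ the threshold is exactly $\beta_*$, except possibly in a narrow window around $m=\sigma L$, where we locate it within a factor $1+\sigma$. In Hong's setting $m=L$, and for $\sigma\le 1/10$, the condition $\beta>L/\sigma$ is necessary and sufficient, both for Prox-PDA and for its linearized form, which includes EXTRA. We also show that a single-loop variant needs $O(\kappa\sqrt{mL}\,\Delta/\epsilon^2)$ iterations, where $\kappa$ is the condition number of the constraint matrix and $\Delta$ measures the initial error. A lower bound for linear-span methods shows that this is optimal. Prox-PDA itself attains this rate when $m\le L/\kappa^2$.

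## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^N} f(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$
in which $f$ is smooth but need not be convex, and $A\neq0$ may be rank deficient. Primal-dual methods for (1) depend on a penalty parameter, which also acts as an inverse stepsize. The least safe value of this parameter therefore determines their speed.

### 1.1 Motivating Examples

**Consensus over sparse networks.** Agents on a connected graph minimize $\sum_i f_i(x_i)$ subject to $Ax=0$, where $A$ is the incidence matrix. On long paths, rings and grids the spectral gap is small, and it dominates the cost.

**Mildly nonconvex objectives.** The sum of a convex loss and a small smooth nonconvex regularizer has curvature in $[-m,L]$ with $m\ll L$. A penalty rule based on $L$ alone cannot benefit from this structure.

### 1.2 Literature Review

Prox-PDA was introduced by Hong [1]. His main result, [1, Theorem 3.1], gives an $O(1/T)$ rate under three hypotheses: $\nabla f$ is $L_0$-Lipschitz, $f$ plus some quadratic penalty is bounded below, and $\beta$ exceeds a threshold which is at least
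$$(1+8\chi)L_0,\qquad \chi=\|B^TB\|/\sigma_{\min}(A^TA).\tag{2}$$
Here $B^TB$ is the proximal matrix and $\sigma_{\min}$ denotes the least nonzero eigenvalue. For convex $f$, every $\beta>0$ works. Section 4 of [1] suggests that the nonconvex bound would be hard to sharpen.

Later work extended this analysis to families of related methods; see Sun and Hong [2], Alghunaim and Yuan [3], and Ou and Lu [4]. These papers give sufficient conditions on the parameters. Tight parameter ranges are known for nonconvex Douglas–Rachford splitting, by Themelis and Patrinos [5], but applying that method to (1) requires projecting onto the feasible set. Evens, Latafat and Patrinos [6] treat the Chambolle–Pock method under a weak Minty condition, which we do not assume.

On the side of complexity, Sun and Hong [2] proved a lower bound of order $\kappa L_0\Delta/\epsilon^2$, and Liu, Lin and Xu [7] extended it to composite problems. Methods with inner loops attain this order, in some cases up to logarithms [2, 4, 7, 8]. Kong, Melo and Monteiro [9] exploit small negative curvature inside an $O(\epsilon^{-3})$ penalty method. Zhang and Luo [10] stabilize the augmented Lagrangian method with an averaged proximal center. Moving centers also underlie recent single-loop $O(\epsilon^{-5/2})$ methods for broader problem classes [11, 12].

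The question we address is: *for which values of $\beta$ does Prox-PDA converge on every problem of the class, and what rate do those values allow?* Theorem 3.1 and Proposition 4.1 identify the threshold. To our knowledge, they give the first necessary and sufficient condition for this algorithm on nonconvex problems. The threshold tends to zero with $m$, so it connects the convex and nonconvex results of [1]. Theorems 6.1 and 6.2 replace $\kappa L_0$ in the complexity by the optimal factor $\kappa\sqrt{m_0L_0}$, where $-m_0$ is the lower curvature bound.

Several ideas are borrowed. Weighting convexity inequalities and testing the result frequency by frequency is the multiplier method of Zames and Falb [13], brought to optimization by Lessard, Recht and Packard [14]. Our task is to find a multiplier that is exact, and to bound the resulting potential from below without a reference solution. The proximal center in Section 6 is that of [10]. The lower bound combines the path construction of [2, 15] with a chain in the spirit of Carmon, Duchi, Hinder and Sidford [16].

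## 2 The Algorithm

The augmented Lagrangian of (1) is
$$L_\beta(x,\mu)=f(x)+\langle\mu,Ax-b\rangle+\tfrac\beta2\|Ax-b\|^2.$$
We analyze the method of [1] without modification.

> **Algorithm 1. Prox-PDA.** Choose $x^0$ and $\mu^0$. For $r=0,1,\dots$, set
> $$x^{r+1}=\arg\min_x\ L_\beta(x,\mu^r)+\tfrac\beta2\|x-x^r\|_{B^TB}^2,$$
> $$\mu^{r+1}=\mu^r+\beta(Ax^{r+1}-b).$$

The quadratic part of the primal step has matrix $\beta W$, where
$$W=A^TA+B^TB.$$
One usually chooses $B$ to make $W$ diagonal, so that the step decomposes when $f$ does. Progress is measured by
$$Q^r=\|\nabla f(x^r)+A^T\mu^r\|^2+\|Ax^r-b\|^2.$$
This equals the optimality gap $Q(x^r,\mu^{r-1})$ of [1].

## 3 The Convergence Analysis

Our potential function does not involve the augmented Lagrangian. It combines a conjugate function, evaluated at an exponential average of past iterates, with a quadratic form.

### 3.1 The Assumptions

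- **A1.** $W\succ0$, $f$ is differentiable, and there are $0<m\le L$ such that for all $x,x'$,
$$-m\|x-x'\|_W^2\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le L\|x-x'\|_W^2.$$
- **A2.** The constraint is feasible, and $f_*=\inf\{f(x):Ax=b\}>-\infty$.

Let $K=W^{-1/2}A^TAW^{-1/2}$, and let $\sigma$ be its least nonzero eigenvalue. The spectrum of $K$ lies in $\{0\}\cup[\sigma,1]$. Define
$$\beta_*=\max\Big\{\frac m\sigma,\ \sqrt{\frac{mL}\sigma}\Big\}.$$

The assumptions of [1], which include $W\succeq I$, imply A1–A2 with $m=L=L_0/\lambda_{\min}(W)$. The Courant–Fischer theorem, applied on the range of $A^T$, gives $1/\sigma\le1+\chi$. In that setting, therefore, $\beta_*\le(1+\chi)L_0/\lambda_{\min}(W)$, which should be compared with (2).

Assumption A2 is strictly weaker than its counterpart in [1]. For example, $f(x)=x_1x_2$ vanishes on $\{x_2=0\}$, but no quadratic penalty makes it bounded below.

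### 3.2 The Analysis Steps

We first normalize. Fix a feasible $\bar x$. Replace $x$ by $W^{1/2}(x-\bar x)$, $f$ by $f/\beta$, and $\mu$ by $\nu=W^{-1/2}A^T\mu/\beta$. The feasible set becomes $\operatorname{null}(K)$, and A1 holds in the Euclidean norm with constants $m/\beta$ and $L/\beta$. *In normalized variables these constants are again called $m$ and $L$.*

Let $v_\parallel$ and $v_\perp$ be the projections of $v$ on the null space and the range of $K$. Let $\delta$ be the backward difference, $\delta v^r=v^r-v^{r-1}$. Put $u^r=\delta x^r$, $g^r=\nabla f(x^r)$ and $M=I-K$. If $m<1$, the primal step is strongly convex, and Algorithm 1 reads
$$g^r+\nu^r+Mu^r=0,\qquad\delta\nu^r=Kx^r\qquad(r\ge1),\tag{3}$$
with $\nu^r_\parallel=0$ for all $r\ge 0$.

The analysis uses three parameters. Call $(a,\ell,t)$ *admissible* if $0<a\le1/2$, $\ell>0$, $0\le t\le1$, and either $t=0$ or $a\le1/10$. Set
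$$S=2(\ell+a)+a\ell,\qquad n=2a\ell/S.$$
Our first step turns such a triple into weights.

**Lemma 3.1.** *For every admissible triple there are $\lambda\ge0$ and $\tau\in(0,1)$ with*
$$1-\tau=n(1+\lambda),\qquad\tau\lambda=(2-n)t.$$

*Proof.* We have $0<n<a$. Put $\tau=1-n(1+\lambda)$. As $\lambda$ runs through $[0,(1-n)/(2n)]$, $\tau$ stays in $(0,1)$ and $\tau\lambda$ takes every value in $[0,(1-n)^2/(4n)]$. The right endpoint exceeds $2$ when $n\le1/10$. **Q.E.D.**

In Lemmas 3.2–3.5, fix an admissible triple with $a>m$ and $\ell>L$. Define
$$\phi(q)=\max_x\big\{\langle q,x\rangle-\tfrac\ell2\|x\|^2+f(x)\big\},\qquad\psi(q)=(\ell+a)\phi(q)-\tfrac12\|q\|^2,$$
$$p^r=ax^r+g^r,\qquad q^r=\ell x^r-g^r.$$
Given a sequence $z^r$, put
$$F^r=\psi(z^r)-\tau\psi(q^r),\qquad J^r=\langle p^r,\delta z^r\rangle-\tau\langle p^{r-1},\delta q^r\rangle.$$

**Lemma 3.2.** *The function $\psi$ is convex and $\nabla\psi(q^r)=p^r$. There is $\gamma>0$ such that, whenever $(1+\lambda\delta)z^r=q^r$,*
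$$F^r-F^{r-1}\le J^r-\gamma\|u^r\|^2.$$

*Proof.* The function $\frac\ell2\|\cdot\|^2-f$ is $(\ell-L)$-strongly convex, and its gradient is $(\ell+m)$-Lipschitz. Its conjugate $\phi$ is therefore differentiable and $(\ell+m)^{-1}$-strongly convex. Moreover $\nabla\phi(q^r)=x^r$ and $\|\delta q^r\|\ge(\ell-L)\|u^r\|$. It follows that $\nabla\psi(q^r)=p^r$, and that $\psi$ is strongly convex with modulus $\gamma'=(a-m)/(\ell+m)$.

Since $z^r=(q^r+\lambda z^{r-1})/(1+\lambda)$, convexity gives
$$\psi(z^r)-\psi(z^{r-1})\le\frac{\psi(q^r)-\psi(z^{r-1})}{1+\lambda}\le\frac{\langle p^r,q^r-z^{r-1}\rangle}{1+\lambda}=\langle p^r,\delta z^r\rangle.$$
Strong convexity gives $\psi(q^r)-\psi(q^{r-1})\ge\langle p^{r-1},\delta q^r\rangle+\frac{\gamma'}2\|\delta q^r\|^2$. Subtract $\tau$ times this inequality from the preceding one. **Q.E.D.**

Next we express $J^r$ through a single sequence. Work in an orthonormal eigenbasis of $K$, and consider one coordinate, with eigenvalue $k$. Define a scalar sequence $\xi^r$ and two polynomials by
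$$\xi^r=\nu^r/k,\quad\mathsf X(s)=s,\quad\mathsf G(s)=k+(1-k)s^2\qquad\text{if }k>0,$$
$$\xi^r=x^r,\quad\mathsf X(s)=1,\quad\mathsf G(s)=s\qquad\text{if }k=0.$$
By (3), $x^r=\mathsf X(\delta)\xi^r$ and $g^r=-\mathsf G(\delta)\xi^r$ for $r\ge2$.

Let $\mathsf N=a\mathsf X-\mathsf G$ and $\mathsf D=\ell\mathsf X+\mathsf G$. Define $\zeta$ by $\zeta^{-1}=0$ and $(1+\lambda\delta)\zeta^r=\xi^r$, and define $z^r$ by the first formula below. For $r\ge2$ we then have
$$z^r=\mathsf D(\delta)\zeta^r,\qquad q^r=(1+\lambda\delta)z^r,\qquad p^r=(1+\lambda\delta)\mathsf N(\delta)\zeta^r.\tag{4}$$
This coordinate thus contributes to $J^r$ a quadratic form $J_k^r=\sum_{i,j=0}^4 C_{ij}\zeta^{r-i}\zeta^{r-j}$. Its *symbol* is $\sum_{i,j}C_{ij}\cos((i-j)\theta)$.

For $\theta\in(0,\pi]$, write
$$\rho=2-2\cos\theta\in(0,4],\qquad y=\frac\rho{1+\rho}\in(0,\tfrac45],$$
and define
$$E(\rho)=(1+\ell)\rho-\frac{S(t+1/4)\rho}{1+t\rho},\qquad H_k(\rho)=(k-y)\big(k-a\ell-E(\rho)\big)+y(k-a)(k+\ell).\tag{5}$$

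**Lemma 3.3.** *The symbol of $J_k^r$ vanishes at $\theta=0$. At each $\theta\in(0,\pi]$ it is a negative multiple of $H_k(\rho)$.*

*Proof.* Put $s=1-e^{-\mathrm i\theta}=\rho/2+\mathrm i\sin\theta$. Then $|s|^2=\rho$, $(1-\bar s)s=-\bar s$ and $\sin^2\theta=\rho(4-\rho)/4$. Let $d=|1+\lambda s|^2=1+\lambda(1+\lambda)\rho$. By (4), the symbol is $\operatorname{Re}[\overline{\mathsf N(s)}\,\mathsf D(s)\,\Pi]$, where
$$\Pi=s+\lambda\rho+\tau d\bar s=\tfrac\rho2(1+2\lambda+\tau d)+\mathrm i(1-\tau d)\sin\theta.$$
This vanishes at $\theta=0$.

For $\theta>0$, let $\mathcal G=\mathsf G(s)/\mathsf X(s)=k/s+(1-k)s$. Expanding $(a-\bar{\mathcal G})(\ell+\mathcal G)$ shows that the symbol equals $-|\mathsf X(s)|^2(\operatorname{Re}\Pi)\,\Phi$, with
$$\Phi=|\mathcal G|^2+(\ell-a)\operatorname{Re}\mathcal G-a\ell+\Gamma\,\frac{\operatorname{Im}\mathcal G}{\sin\theta},\qquad\Gamma=\frac{(\ell+a)(4-\rho)}2\cdot\frac{1-\tau d}{1+2\lambda+\tau d}.\tag{6}$$
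At $\theta=\pi$ the quotient by $\sin\theta$ is understood by continuity.

Lemma 3.1 gives $1+2\lambda+\tau d=(1+\lambda)(2-n)(1+t\rho)$, and $2-n=4(\ell+a)/S$. Hence
$$\Gamma=-\frac{(\ell+a)(4-\rho)}2+\frac{S(4-\rho)}{4(1+t\rho)}=E+a\ell-\Big(1+\frac{\ell-a}2\Big)\rho.\tag{7}$$
Direct computation gives
$$|\mathcal G|^2=\frac{k^2}\rho+(1-k)(\rho-2k),\qquad\operatorname{Re}\mathcal G=\frac{k+(1-k)\rho}2,\qquad\frac{\operatorname{Im}\mathcal G}{\sin\theta}=1-\frac ky.$$
Substituting these in (6), we obtain
$$y\Phi=k(k-a\ell)(1+y)+ky(\ell-1)(1+a)+(y-k)E=H_k(\rho).\tag{8}$$
**Q.E.D.**

Call an admissible triple *certifying* if $H_k(\rho)\ge0$ for all $k\in\{0\}\cup[\sigma,1]$ and $\rho\in(0,4]$. Such a triple yields a decreasing potential.

**Lemma 3.4.** *Suppose the triple is certifying. For each coordinate there is a quadratic form $V_k$ such that $V_k^r=V_k(\zeta^r,\dots,\zeta^{r-3})$ satisfies, for every real sequence $\zeta$,*
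$$J_k^r\le V_k^{r-1}-V_k^r,\qquad V_k(1,1,1,1)=-\tfrac{1-\tau}2\mathsf N(0)\mathsf D(0).\tag{9}$$
*Consequently the potential $P^r=F^r+\sum V_k^r$, with the sum taken over all coordinates, satisfies*
$$P^r\le P^{r-1}-\gamma\|u^r\|^2\qquad(r\ge3).$$

*Proof.* By the Fejér–Riesz theorem, a nonnegative cosine polynomial of degree at most four equals $|\sum_{j=0}^4c_je^{-\mathrm ij\theta}|^2$ for some real $c_j$. Apply this to the negative of the symbol. Since the symbol vanishes at $0$, we have $\sum c_j=0$.

The form $J_k^r+(\sum c_j\zeta^{r-j})^2$ has zero symbol, so its coefficients at each lag $|i-j|$ sum to zero. Two monomials with the same lag differ by a telescoping expression. Therefore
$$J_k^r+\Big(\sum c_j\zeta^{r-j}\Big)^2=V_k^{r-1}-V_k^r$$
for some quadratic form $V_k$. This proves the inequality in (9).

Now insert $\zeta^r=r$. The left side is $(1-\tau)\mathsf N(0)\mathsf D(0)r+O(1)$, and the right side is $-2V_k(1,1,1,1)r+O(1)$. This proves the equality in (9). The last claim follows from Lemma 3.2. **Q.E.D.**

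The forms $V_k$ need not be positive. To bound $P^r$ from below, we continue the sequence artificially in a way that cannot increase the potential.

**Lemma 3.5.** *For a certifying triple and every $T\ge2$,*
$$P^T\ge(1-\tau)(\ell+a)\,f(z^T_\parallel/\ell)\ge(1-\tau)(\ell+a)f_*.$$

*Proof.* Keep $\zeta^r$ for $r\le T$. For $r>T$, redefine it in each coordinate by the recursion $\mathsf D(\delta)\zeta^r=z^T$. The characteristic polynomial of this recursion is
$$(1+\ell)w^2-(\ell+2-2k)w+(1-k)\quad(k>0),\qquad(1+\ell)w-1\quad(k=0).$$
The quadratic is positive at $w=\pm1$, and its constant term is smaller in modulus than its leading coefficient. So in both cases all roots lie in the open unit disk, and $\zeta^r\to z^T/\mathsf D(0)$.

Extend $z,q,p$ by (4), and extend $F,J,P$ accordingly. Then $z^r=q^r=z^T$ for $r>T$. Because $p^T=\nabla\psi(q^T)$, convexity gives $F^{T+1}-F^T\le J^{T+1}$. For $r\ge T+2$, both $F^r-F^{r-1}$ and $J^r$ vanish. By (9), the extended potential is nonincreasing for $r\ge T$.

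The ratio $\mathsf N(0)/\mathsf D(0)$ equals $-1$ if $k>0$ and $a/\ell$ if $k=0$. Writing $z=z^T$ and passing to the limit, we find
$$\frac{P^T}{1-\tau}\ge\psi(z)+\frac12\|z_\perp\|^2-\frac a{2\ell}\|z_\parallel\|^2=(\ell+a)\Big(\phi(z)-\frac{\|z_\parallel\|^2}{2\ell}\Big).$$
Finally, insert the feasible point $x=z_\parallel/\ell$ in the definition of $\phi(z)$. **Q.E.D.**

It remains to exhibit certifying triples.

**Lemma 3.6.** *In each of the following cases, some $t$ makes $(a,\ell,t)$ certifying:*

1. *$\ell\ge1/2$ is arbitrary and $a=\sigma/(4\ell)$;*
2. *$\sigma\le1/10$, $a=\sigma$, and $\ell$ is a suitable number in $[1-2\sigma,1)$;*
3. *$\sigma\le1/10$, $\ell\ge1+\sigma$ is arbitrary and $a=\sigma/\ell$.*

*Proof.* Our choices will give $E\ge0$, so $H_0=yE\ge0$. Thus let $k\in[\sigma,1]$.

*Case 1.* Take $t=0$. Then $E=c\rho$, where $c=(1+\frac\ell2)(1-\frac a2)=1+\frac{\ell-a}2-\frac{a\ell}4$. With $j=1-k$, (5) becomes
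$$\frac{H_k}y=\frac{k(k-a\ell)}\rho+cj\rho+k\Big(-2j+\frac{\ell-a}2-\frac{3a\ell}4\Big).$$
We have $a\ell\le k/4$ and $\ell-a\ge j/2$, so $c\ge\frac{15}{16}k+\frac54j$. Hence
$$\frac{H_k}y\ge\frac{3(4-\rho)}{16\rho}k^2-vkj+\frac{5\rho}4j^2,\qquad v=\frac74-\frac{15\rho}{16}.$$
If $v\le0$, this is nonnegative. Otherwise $0<v<2$, and the discriminant $v^2-\frac{15}{16}(4-\rho)=v^2-v-2$ is negative.

*Cases 2 and 3.* Here $a\le\sigma$, $a\ell\le\sigma$ and $\ell\ge4/5$. Take $t=(1+\ell)/S-1/4$, which lies in $(0,7/8]$. Then
$$E(\rho)=(1+\ell)\frac{t\rho^2}{1+t\rho}\ \text{ is increasing, and }\ 0<E\le(1+\ell)\rho y.\tag{10}$$

Let $\rho_\sigma=\sigma/(1-\sigma)$, the value of $\rho$ at which $y=\sigma$. In Case 2 we choose $\ell$ so that
$$a\ell+E(\rho_\sigma)=\sigma.\tag{11}$$
This is possible by continuity. At $\ell=1$ the left side exceeds $\sigma$. At $\ell=1-2\sigma$ it is at most $\sigma$, because (10) gives $E(\rho_\sigma)\le2\sigma^2$.

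We now check three ranges of $y$.

(i) *$\sigma<y<k$.* Since $k\le1$, we have $k-a\ge k-\sigma\ge(k-y)(1-\sigma)/(1-y)$. By (5) and (10),
$$H_k\ge(k-y)\rho\big[(1-\sigma)(y+\ell)-(1+\ell)y\big]=(k-y)\rho\big[\ell(1-\sigma-y)-\sigma y\big].$$
The last bracket is at least $\frac45\cdot\frac1{10}-\frac1{10}\cdot\frac45=0$.

(ii) *$y\ge k$.* In Case 3, every term in the middle expression of (8) is nonnegative. In Case 2, (11) gives $a\ell+E\ge\sigma$, and so
$$H_k\ge(k-\sigma)\big[k-y+y(k+\ell)\big]\ge(k-\sigma)\big[k(1+y)-2\sigma y\big]\ge0.$$

(iii) *$y\le\sigma$.* In Case 2, (11) gives $a\ell+E\le\sigma$, so both terms in (5) are nonnegative. In Case 3, we use $k+\ell\ge(1+\ell)/2$ and (10) to get
$$H_k\ge\tfrac12y(1+\ell)\big[k-a-2(k-y)\rho\big].$$
The bracket increases with $k$, since $\rho\le1/9$. At $k=\sigma$ it is at least $\frac{\sigma^2}{1+\sigma}-\frac{\sigma^2}{2(1-\sigma)}\ge0$. **Q.E.D.**

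We can now state the main result, in the original variables.

**Theorem 3.1.** *Let A1–A2 hold, together with one of the following conditions:*

- **(C1)** $\beta>2\beta_*$;
- **(C2)** $\sigma\le\frac1{10}$ *and* $\beta>\max\{m/\sigma,\ L/(1-2\sigma)\}$;
- **(C3)** $\sigma\le\frac1{10}$ *and* $\beta>\max\{(1+\sigma)m/\sigma,\ \sqrt{mL/\sigma}\}$.

*Then, from any $(x^0,\mu^0)$, Prox-PDA is well defined and has the following properties.*

- **(Feasibility).** *$Ax^r\to b$, $x^{r+1}-x^r\to0$ and $\mu^{r+1}-\mu^r\to0$.*
- **(Boundedness).** *If $\nabla f$ is bounded, so is $\{\mu^r\}$. If $f$ is coercive on the feasible set, both $\{x^r\}$ and $\{\mu^r\}$ are bounded.*
- **(Stationarity).** *$Q^r\to0$, and every limit point of $(x^r,\mu^r)$ is a KKT point of (1).*
- **(Rate).** *$\sum_rQ^r<\infty$. In particular, $\min_{1\le r\le T}Q^r=o(1/T)$.*

*Proof.* In normalized variables the three conditions on $\beta$ read
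$$m\max\{L,\tfrac12\}<\tfrac\sigma4;\qquad m<\sigma\ \text{ and }\ L<1-2\sigma;\qquad m\max\{L,1+\sigma\}<\sigma.$$
In each case Lemma 3.6 supplies a certifying triple with $a>m$ and $\ell>L$. In the first and third cases, take $\ell$ slightly above the displayed maximum. Since $m<a<1$, the iterates are well defined.

Lemmas 3.4 and 3.5 give $\sum\|u^r\|^2<\infty$. By (3), for $r\ge2$,
$$g^r+\nu^r=-Mu^r,\qquad Kx^r=-\delta g^r-M\delta u^r.$$
Also $\|\delta g^r\|\le L\|u^r\|$ and $\sigma\|x^r\|_K^2\le\|Kx^r\|^2$. Hence $\sum Q^r<\infty$. Feasibility and stationarity follow. So does the rate, because $\frac T2\min_{1\le r\le T}Q^r\le\sum_{r\ge T/2}Q^r\to0$.

Suppose $\nabla f(x^r)$ is bounded. Then $A^T\mu^r$ is bounded. Since $\mu^r-\mu^0$ lies in the range of $A$, $\mu^r$ is bounded as well.

Suppose $f$ is coercive on the feasible set. Lemma 3.5 and $P^r\le P^2$ show that $z^r_\parallel$ is bounded. Hence so is $(1+\lambda\delta)z_\parallel^r=q^r_\parallel=\ell x^r_\parallel+u^r_\parallel$. As $u^r\to0$ and $x^r_\perp\to0$, the sequence $x^r$ is bounded. Then $\nabla f(x^r)$ is bounded, and the preceding paragraph applies. **Q.E.D.**

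## 4 Discussion: Tightness of the Threshold

The two terms of $\beta_*$ correspond to two ways of failing. Below $m/\sigma$, the penalty does not damp the oscillation of the constraint violation. Below $\sqrt{mL/\sigma}$, the multiplier lags behind a primal iterate that drifts along the feasible set.

**Proposition 4.1.** *Fix any $A,B$ with $W\succ0$ and $\operatorname{null}(A)\ne\{0\}$, any $b$ in the range of $A$, and any $0<m\le L$. Suppose $\beta\le m/\sigma$ or $\beta<\sqrt{mL/\sigma}$. Then there are a point $x^0$ and a quadratic $f$ with the following properties:*

- *$f$ satisfies A1, and $f+c\|Ax-b\|^2$ is bounded below for large $c$;*
- *when Prox-PDA starts from $(x^0,0)$, either the primal step has no unique solution, or $Ax^r\not\to b$.*

*Proof.* Normalize. Let $x_1,x_2$ be coordinates along unit eigenvectors of $K$ with eigenvalues $0$ and $\sigma$. We take $f=\frac12x^THx$, depending only on these two coordinates.

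Suppose $(H+K/s+sM)v=0$, where $s=1-1/w\neq0$. Then $x^r=\operatorname{Re}(w^rv)$ and $\nu^r=\operatorname{Re}(w^rKv/s)$ satisfy (3). To arrange $\nu^0=0$, add $\langle\nu^0,x\rangle$ to $f$ and subtract $\nu^0$ from every $\nu^r$. The added term is a multiple of $x_2$.

*First let $m\ge\sigma$.* Take $f=-\frac m2x_2^2$. If $m\ge1$, the primal step has no unique solution. Otherwise, let $v$ be the second eigenvector. The equation for $w$ is
$$(1-m)w^2+(m-2+2\sigma)w+(1-\sigma)=0.$$
The product of the roots is at least $1$, and $1$ is not a root. So some root $w\ne1$ has $|w|\ge1$, and $x_2^r=\operatorname{Re}w^r\not\to0$.

*Now let $mL>\sigma$.* For small $\alpha>0$ take
$$H=\begin{pmatrix}\alpha&h\\h&L-m-\alpha\end{pmatrix},\qquad h^2=(m+\alpha)(L-\alpha).$$
Its eigenvalues are $-m$ and $L$, and a large penalty on $x_2^2$ makes it positive definite. On these two coordinates, the determinant of $H+K/s+sM$ is
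$$d_\alpha(s)=(\alpha+s)\big(L-m-\alpha+\sigma/s+(1-\sigma)s\big)-h^2.$$
Since $d_0(0+)=\sigma-mL<0$, there is $s_1\in(0,1)$ such that $d_\alpha(s_1)<0$ for all small $\alpha$. For $\alpha>0$ we have $d_\alpha(0+)=+\infty$. Hence $d_\alpha$ has a root $s\in(0,1)$, which gives $w>1$. The corresponding null vector has $v_2\ne0$, because $\alpha+s\ne0$. Thus $|x_2^r|\to\infty$. **Q.E.D.**

For such $A$ and $B$, let $\beta_{\rm crit}$ be the least number such that every $\beta>\beta_{\rm crit}$ gives $Q^r\to0$ for all $f$ satisfying A1–A2 and all initial points. Combining Theorem 3.1 with Proposition 4.1 gives the following.

**Corollary 4.1.** *We always have $\beta_*\le\beta_{\rm crit}\le2\beta_*$. If $\sigma\le1/10$, then $\beta_{\rm crit}\le(1+\sigma)\beta_*$, and*
$$\beta_{\rm crit}=\begin{cases}m/\sigma&\text{if }\ m/L\ge\sigma/(1-2\sigma),\\[2pt]\sqrt{mL/\sigma}&\text{if }\ m/L\le\sigma/(1+\sigma)^2.\end{cases}$$
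*In particular, if $m=L$ and $\sigma\le1/10$, Prox-PDA converges on the whole class if and only if $\beta>L/\sigma$.*

The examples above satisfy the lower boundedness assumption of [1]. Imposing that stronger assumption therefore does not change the corollary.

## 5 Extension: Linearizing the Primal Problem

The same analysis covers the gradient version of the method, also proposed in [1].

> **Algorithm 2. Prox-GPDA.** Run Algorithm 1 with $f(x)$ replaced by $\langle\nabla f(x^r),x-x^r\rangle$ in the primal step.

**Theorem 5.1.** *Let A1–A2 hold and $\sigma\le1/10$. If $\beta>\max\{m/\sigma,9L\}$, then all conclusions of Theorem 3.1 hold for Prox-GPDA. If $\beta\le m/\sigma$, they fail for some quadratic $f$ satisfying A1–A2. For $m=L$, the condition $\beta>L/\sigma$ is therefore necessary and sufficient.*

*Proof.* In (3), $g^r$ is now replaced by $g^{r-1}$. Accordingly, define $p^r$ and $q^r$ from $(x^{r-1},g^{r-1})$. Lemma 3.2 holds with $u^{r-1}$ in place of $u^r$, and (4) holds with $\mathsf X(s)$ multiplied by $1-s$. The polynomials $\mathsf N,\mathsf D$ still have degree at most two, and their values at $0$ are unchanged.

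Choose
$$a=\sigma,\qquad\ell=\frac19,\qquad t=\frac{2\ell-2\sigma-\sigma\ell}{8(\ell+\sigma)}\in[0,\tfrac14].$$
This triple is admissible, with $a>m$, $\ell>L$ and $S(t+1/4)=\ell(1+t\sigma)$.

The characteristic polynomials in Lemma 3.5 become $w^2-(2-2k-\ell)w+(1-k-\ell)$ and $w-(1-\ell)$. By the same test as before, their roots lie in the open unit disk. So Lemmas 3.4 and 3.5 carry over once we show that $\Phi\ge0$ in (6).

The new $\mathcal G$ is the old one multiplied by $e^{\mathrm i\theta}$. Its modulus is unchanged, $\operatorname{Re}\mathcal G=(3k-\rho)/2$, and $\operatorname{Im}\mathcal G/\sin\theta=1-k/\rho$. With $j=\ell/(1+t\rho)\in(0,\ell]$, equations (6) and (7) give
$$\rho\Phi=\rho(k-\sigma)(k+\ell)+(k-\rho)\big[k-\rho+\rho(k-\sigma)+j(\rho-\sigma)\big].$$

For $k=0$ this equals $\rho^2[1+\sigma-j(1+t\sigma)]\ge0$. For $k\ge\max\{\sigma,\rho\}$ the bracket is nonnegative, because $k-\rho\ge\max\{0,\sigma-\rho\}$.

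For $\sigma\le k<\rho$, put $\alpha=k-\sigma\in[0,k]$ and $h=\rho-k$. Then
$$\rho\Phi\ge\rho\alpha(k+\ell-h)+h^2-\ell h(\alpha+h).$$
The right side is affine in $\alpha$. Its values at $\alpha=0$ and $\alpha=k$ are $\frac89h^2$ and $k^2(k+\frac19)+(\frac89-k)h^2$. The latter is plainly nonnegative for $k\le\frac89$. For $\frac89<k\le1$, we have $h^2\le10$ and $k-\frac89\le k^3/9$, so it is at least $(k^2-k^3)/9\ge0$.

The proof of Theorem 3.1 now applies, using $g^r+\nu^r=\delta g^r-Mu^r$ and $Kx^r=-\delta g^{r-1}-M\delta u^r$.

For necessity, use $f=-\frac m2x_2^2$ as in Proposition 4.1. The characteristic polynomial is $w^2-(2-2\sigma+m)w+(1-\sigma+m)$. It has a root $w\ne1$ with $|w|\ge1$ whenever $m\ge\sigma$. **Q.E.D.**

## 6 Extension: An Anchored Variant with the Optimal Rate

We next make the rate explicit. We also show that the averaged proximal center of [10], with weight of order $\sqrt\sigma$, removes the term $m/\sigma$ from the threshold.

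> **Algorithm 3. Anchored Prox-PDA.** Choose $\eta\ge0$, $x^0$ and $\mu^0$, and let $c^0=x^0$. For $r=0,1,\dots$, set
> $$x^{r+1}=\arg\min_x\ L_\beta(x,\mu^r)+\tfrac\beta2\|x-x^r\|^2_{B^TB}+\tfrac{\beta\eta}{2(1+\eta)}\|x-c^r\|_W^2,$$
> $$\mu^{r+1}=\mu^r+\beta(Ax^{r+1}-b),\qquad c^{r+1}=\frac{c^r+\eta x^{r+1}}{1+\eta}.$$
> The *linearized form* replaces $f$ as in Algorithm 2.

For $\eta=0$ these are Algorithms 1 and 2. Define
$$R^r=\|\nabla f(x^r)+A^T\mu^r\|^2_{W^{-1}}+\beta^2\|Ax^r-b\|^2,$$
$$\Delta=\big[f(x^0)+\langle\mu^0,Ax^0-b\rangle-f_*\big]_++R^0/m.$$

**Theorem 6.1.** *There is an absolute constant $C\ge1$ with the following property. Let A1–A2 hold, let $\eta\in\{0,\sqrt\sigma/2\}$, and let*
$$\beta\ge C\max\Big\{\frac m{\sigma+\eta},\ \sqrt{\frac{mL}\sigma}\Big\}.$$
*For the linearized form, assume also $\beta\ge16L$. Then $\sum_{r\ge1}R^r\le C\beta\Delta$.*

The proof is deferred to Section 9.

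To compare with known complexity bounds, suppose $f$ has Euclidean curvature in $[-m_0,L_0]$, where $0<m_0\le L_0$. Take $B^TB=\|A\|^2I-A^TA$, a feasible $x^0$, and $\mu^0=0$. Let $\kappa$ be the ratio of the largest to the least nonzero singular value of $A$. Then
$$\sigma=\kappa^{-2},\qquad(m,L)=\frac{(m_0,L_0)}{\|A\|^2},\qquad\Delta=f(x^0)-f_*+\frac{\|\nabla f(x^0)\|^2}{m_0}.$$
An iteration costs one multiplication by $A^TA$ and one proximal step on $f$, or one gradient in the linearized form.

Call $x$ an *$\epsilon$-solution* if
$$\min_\mu\|\nabla f(x)+A^T\mu\|^2+m_0L_0\operatorname{dist}(x,\{x':Ax'=b\})^2\le\epsilon^2.$$
Since $\beta^2\ge mL/\sigma$, the left side at $x^r$ is at most $\|A\|^2R^r$. Choosing the least $\beta$ allowed by Theorem 6.1 gives the next result.

**Corollary 6.1.** *One of the first $1+O(\Theta\Delta/\epsilon^2)$ iterates is an $\epsilon$-solution, where $\Theta$ is as follows.*

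| Method | $\Theta$ |
|---|---|
| Prox-PDA | $\kappa^2m_0+\kappa\sqrt{m_0L_0}$ |
| Algorithm 3 with $\eta=1/(2\kappa)$ | $\kappa\sqrt{m_0L_0}$ |
| Its linearized form | $L_0+\kappa\sqrt{m_0L_0}$ |

For $m_0=L_0$, the last two rows match the number of matrix products in [2, 4, 7, 8], without an inner loop. For $m_0\ll L_0$ they improve the factor $\kappa L_0$. We would expect the same order, up to logarithms, from nesting an optimal strongly convex solver inside a proximal point method. The bounds above involve neither nesting nor logarithms, and the factor $\kappa\sqrt{m_0L_0}$ is optimal in the following sense.

Let $b=0$ and $x^0=0$. A *linear-span method* repeatedly picks a vector $v$ in the span of the vectors computed so far. It then computes $\nabla f(v)$, $A^TAv$, or $\operatorname{prox}_{\alpha f}(v)$ with $0<\alpha<1/m_0$. Its output lies in the same span. The three methods in the table are of this type.

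**Theorem 6.2.** *Let $0<m_0\le L_0$, $\kappa\ge2$ and $\Delta>0$. For all sufficiently small $\epsilon$, there is a consensus problem with curvature in $[-m_0,L_0]$, condition number at most $\kappa$, and $f(0)-f_*+\|\nabla f(0)\|^2/m_0\le\Delta$, on which every linear-span method needs*
$$\Omega\big(\kappa\sqrt{m_0L_0}\,\Delta/\epsilon^2\big)$$
*multiplications by $A^TA$ to produce an $\epsilon$-solution. The implied constant is absolute.*

The proof is in Section 10. In particular, unmodified Prox-PDA is optimal in this class when $m_0\le L_0/\kappa^2$.

## 7 Application: Distributed Nonconvex Optimization

Let $f(x)=\sum_{i=1}^Nf_i(x_i)$, where each $f_i$ has an $L_0$-Lipschitz derivative and $\sum_if_i$ is bounded below on $\mathbb R$.

First take $A$ and $B$ to be the signed and signless incidence matrices of a connected graph, as in [1]. Then $W$ is twice the degree matrix, so all three algorithms decompose over the nodes. Suppose the graph is $d$-regular, and let $\lambda_2\le d/5$ be its least nonzero Laplacian eigenvalue. Then $m=L=L_0/(2d)$ and $\sigma=\lambda_2/(2d)$. Algorithms 1 and 2 therefore converge for $\beta>L_0/\lambda_2$, whereas (2) requires $\beta>16dL_0/\lambda_2$.

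Next let $Z$ be a symmetric doubly stochastic mixing matrix, with second largest eigenvalue $\lambda_2(Z)<1$. The EXTRA iteration [17] starts with $x^1=Zx^0-\alpha\nabla f(x^0)$ and continues by
$$x^{r+1}=(I+Z)x^r-\tfrac12(I+Z)x^{r-1}-\alpha\big(\nabla f(x^r)-\nabla f(x^{r-1})\big).$$
Following the observation in [1], this is Prox-GPDA with $A^TA=(I-Z)/2$, $B^TB=(I+Z)/2$, $\beta=1/\alpha$ and $\mu^0=\beta Ax^0$.

**Corollary 7.1.** *If $4/5\le\lambda_2(Z)<1$, the conclusions of Theorem 3.1 hold for EXTRA whenever*
$$0<\alpha<\frac{1-\lambda_2(Z)}{2L_0}.$$
*For each such value of $\lambda_2(Z)$, there are a mixing matrix, local objectives and an initial point for which EXTRA fails at every larger stepsize, and at equality.*

*Proof.* The first claim is Theorem 5.1 with $\sigma=(1-\lambda_2(Z))/2$.

For the second, take $N=5$ and $Z=(1-2\sigma)I+\frac{2\sigma}5\mathbf1\mathbf1^T$. Let $f_1=f_2=-\frac{L_0}2x^2$ and $f_3=f_4=f_5=\frac{L_0}2x^2$, so that the sum is strongly convex. Start from $x^0=(1,-1,0,0,0)$. The iterates are multiples $\xi^rx^0$, and with $m=\alpha L_0\ge\sigma$,
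$$\xi^{r+1}=(2-2\sigma+m)\xi^r-(1-\sigma+m)\xi^{r-1}.$$
The matrix mapping $(\xi^{r-1},\xi^r)$ to $(\xi^r,\xi^{r+1})$ has determinant at least $1$, and its characteristic polynomial is positive at $\pm1$. Both eigenvalues therefore have modulus at least $1$. Hence $\xi^r\not\to0$, and consensus fails. **Q.E.D.**

## 8 Concluding Remarks

The penalty threshold of Prox-PDA is governed by two quantities, $m/\sigma$ and $\sqrt{mL/\sigma}$, and quadratic examples show that both are needed. An averaged proximal center removes the first, and the second then gives the optimal rate.

Some questions remain. We have determined the threshold only within a factor $2$ when $\sigma>1/10$, and within a factor $1+\sigma$ in the window $\sigma/(1+\sigma)^2<m/L<\sigma/(1-2\sigma)$. We do not know whether quadratic objectives are the worst case there. Our lower bound is restricted to linear-span methods, and it concerns matrix products rather than gradient evaluations.

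## 9 Proof of Convergence for Algorithm 3

We use the normalized variables of Section 3.2, in which $R^r=\|g^r+\nu^r\|^2+\|x^r\|_K^2$ and the claim is $\sum R^r\le C\Delta$. The symbol $\lesssim$ hides absolute constants that do not depend on $C$.

Put $\Lambda=L/\sigma+1/(\sigma+\eta)$. Then
$$m\Lambda\le2/C,\qquad1\le\sigma^{-1/2}\le\tfrac32\Lambda,\qquad\eta/\sigma\le\Lambda.$$
We take $C\ge6$, so that $m\le1/2$.

For $r\ge1$, let $(h^r,\bar u^r)=(g^r,u^r)$ in the exact form, and $(h^r,\bar u^r)=(g^{r-1},u^{r-1})$ in the linearized form. Set $h^0=g^0$, $u^0=0$, $w^r=\delta h^r$, $e^r=x^r-c^r$ and $v=g^0+\nu^0$. For $r\ge1$ the algorithm gives
$$h^r+\nu^r+Mu^r+\eta e^r=0,\qquad\delta c^r=\eta e^r,\qquad u^r=\delta e^r+\eta e^r.\tag{12}$$
Taking differences in the first equation,
$$w^r+Kx^r+M\delta u^r+\eta\,\delta e^r=-v\,\mathbf 1_{\{r=1\}}.\tag{13}$$

Fix $T\ge1$. All sums below run over $1\le r\le T$. Define
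$$U=\sum\|u^r\|^2,\qquad X=\sum\|x^r\|_K^2,\qquad\mathcal N=mU+R^0,$$
$$D=\tfrac12\big(\|x^T\|_K^2+\|u^T\|_M^2+\eta^2\|e^T\|^2\big)+\tfrac12\sum\big(\|u^r\|_K^2+\|\delta u^r\|_M^2\big)+\eta\sum\|\delta e^r\|^2.$$

**Step 1.** We bound the first move. At $r=1$, (13) reads
$$w^1+\big(1+\tfrac\eta{1+\eta}\big)u^1=-v-Kx^0.$$
Since $\langle w^1,u^1\rangle\ge-\frac12\|u^1\|^2$, we get $\|u^1\|\le3\sqrt{R^0}$. Consequently $\|x^1_\perp\|\le4\sqrt{R^0/\sigma}$.

**Step 2.** We bound $D$ and the gradient increments. Take the inner product of (13) with $u^r$ and sum. By (12) and Step 1,
$$D\le-\sum\langle w^r,u^r\rangle+4R^0.$$
The function $f+\frac m2\|\cdot\|^2$ is convex with $2L$-Lipschitz gradient. By cocoercivity,
$$\langle w^r+m\bar u^r,\bar u^r\rangle\ge\|w^r+m\bar u^r\|^2/(2L).$$
Writing $Y=\sum\|w^r+m\bar u^r\|^2$, we obtain
$$-\sum\langle w^r,u^r\rangle\le-\frac Y{2L}+\Big(Y\sum\|u^r-\bar u^r\|^2\Big)^{1/2}+mU.$$

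The middle term vanishes in the exact form. In the linearized form,
$$\sum\|\delta u^r\|^2\le\sum\|\delta u^r\|_M^2+4\sum\|u^r\|_K^2\le8D.$$
So the middle term is at most $4Y+D/2\le Y/(4L)+D/2$, because $L\le1/16$.

In both forms, $D/2+Y/(4L)\le mU+4R^0$. Hence
$$D\lesssim\mathcal N,\qquad\sum\|w^r\|^2\le2Y+2m^2U\lesssim L\mathcal N.\tag{14}$$

**Step 3.** We bound the constraint violation. Take the inner product of (13) with $x^r_\perp$ and sum by parts:
$$X=-\sum\langle w^r+\eta\,\delta e^r,x^r_\perp\rangle-\langle v,x^1_\perp\rangle-\langle Mu^T,x^T_\perp\rangle+\sum\langle Mu^{r-1},u^r_\perp\rangle.$$
Use $\|x_\perp\|^2\le\|x\|_K^2/\sigma$, and note that $M$ commutes with the projection on the range of $K$. This gives
$$X\le\frac X4+\frac2\sigma\Big(\sum\|w^r\|^2+\eta D\Big)+\frac{4R^0+2D}{\sqrt\sigma}+\sum\|u^r_\perp\|^2.\tag{15}$$

If $\eta=0$, the last sum is at most $2D/\sigma\le2\Lambda D$.

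If $\eta=\sqrt\sigma/2$, then $x^r=e^r+c^r$ and $\delta c^r=\eta e^r$ imply
$$\|x^r_\perp\|^2\ge\|e^r_\perp\|^2+\big(\|c^r_\perp\|^2-\|c_\perp^{r-1}\|^2\big)/\eta.$$
Thus $\sum\|e^r_\perp\|^2\le X/\sigma+R^0/(\sigma\eta)$. By (12),
$$\sum\|u^r_\perp\|^2\le\frac{2D}\eta+2\eta^2\sum\|e^r_\perp\|^2\le\frac{4D}{\sqrt\sigma}+\frac X2+\frac{R^0}{\sqrt\sigma}.$$

For either value of $\eta$, (14) and (15) yield $X\lesssim\Lambda\mathcal N$.

**Step 4.** We estimate the descent of $\mathcal L^r=f(x^r)+\langle\nu^r,x^r\rangle$. In both forms,
$$f(x^r)-f(x^{r-1})\le\langle h^r,u^r\rangle+\tfrac14\|u^r\|^2.$$
By (12),
$$\begin{aligned}\mathcal L^r-\mathcal L^{r-1}&\le-\|u^r\|_M^2-\eta\langle e^r,u^r\rangle+\tfrac14\|u^r\|^2+\langle Kx^r,x^r-u^r\rangle\\&\le-\tfrac34\|u^r\|^2-\eta\langle e^r,u^r\rangle+\tfrac32\big(\|x^r\|_K^2+\|u^r\|_K^2\big).\end{aligned}$$
Since $e^0=0$, we have $\sum\langle e^r,u^r\rangle\ge\eta\sum\|e^r\|^2$. Therefore
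$$\tfrac34U+\eta^2\sum\|e^r\|^2\le\mathcal L^0-\mathcal L^T+\tfrac32X+3D.$$

**Step 5.** We bound $\mathcal L^T$ from below. The point $x^T-x^T_\perp$ is feasible, so
$$\mathcal L^T\ge f_*-\tfrac L2\|x^T_\perp\|^2+\langle g^T+\nu^T,x^T_\perp\rangle.$$
Here $\|x^T_\perp\|^2\le2D/\sigma$ and $g^T+\nu^T=(g^T-h^T)-Mu^T-\eta e^T$. The difference $g^T-h^T$ is zero in the exact form. In the linearized form its norm is at most $L\|u^T\|$, with $L\le1/16$. Hence
$$\mathcal L^T\ge f_*-\frac U{32}-\frac{2LD}\sigma-\frac{4D}{\sqrt\sigma}.$$

**Step 6.** By Steps 2–5, there is an absolute constant $C_1$ such that
$$U+\eta^2\sum\|e^r\|^2+X\le C_1\big([\mathcal L^0-f_*]_++\Lambda R^0+m\Lambda U\big).$$
If $C\ge4C_1$, the term $C_1m\Lambda U$ is at most $U/2$ and can be absorbed. Since $\Lambda\le1/m$, the left side is then at most $2C_1\Delta$.

Finally, (12) gives $\|g^r+\nu^r\|\le2\|u^r\|+\eta\|e^r\|$. Hence $\sum R^r\le16C_1\Delta$. Take $C=\max\{6,16C_1\}$ and let $T\to\infty$. **Q.E.D.**

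## 10 Proof of the Lower Bound

In this section we write $m,L$ for $m_0,L_0$. Set
$$n=\big\lceil\sqrt{L/m}\big\rceil,\qquad p=\lfloor\kappa/2\rfloor,\qquad J=\Big\lfloor\frac{m\Delta}{2\cdot10^5\epsilon^2}\Big\rfloor,\qquad h=\frac{400\,\epsilon\,n^{3/2}}{L\sqrt p}.$$
We assume $\epsilon$ is small enough that $J\ge4$.

**Step 1.** We construct the instance. For $y\in\mathbb R^{nJ}$, put $\hat y_0=1$. For $j\ge1$, put $\hat y_j=y_j/\sqrt n$ if $n$ divides $j$, and $\hat y_j=y_j$ otherwise. Write $s_i=\hat y_{ni}$.

Define $\Upsilon$ by $\Upsilon(0)=0$ and $\Upsilon'(s)=-3\min\{|s|,[1-s]_+\}$. Then $\Upsilon\ge-3/4$. Let
$$F_1(y)=\frac12\sum_{j\text{ odd}}(\hat y_j-\hat y_{j-1})^2+\frac1n\sum_{i=1}^J\Upsilon(s_i),\qquad F_2(y)=\frac12\sum_{j\text{ even}}(\hat y_j-\hat y_{j-1})^2,$$
where $1\le j\le nJ$. Both functions have curvature in $[-3/n^2,5]$.

Take a path with $3p$ nodes, each holding $x_i\in\mathbb R^{nJ}$, and let $A$ be its block incidence matrix. The condition number of $A$ is $\cot(\pi/(6p))\le2p\le\kappa$. Define
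$$f(x)=\frac{Lh^2}5\Big(\sum_{i\le p}F_1(x_i/h)+\sum_{i>2p}F_2(x_i/h)\Big).$$
Its curvature lies in $[-m,L]$. Since $n^2\le4L/m$,
$$f(0)-f_*+\frac{\|\nabla f(0)\|^2}m\le\frac{Lh^2p}5\Big(\frac{3J}{4n}+\frac12+\frac L{5m}\Big)\le\frac\Delta2+O(\epsilon^2).$$
For fixed $m$ and $L$, this is at most $\Delta$ when $\epsilon$ is small.

**Step 2.** We track which coordinates can be nonzero. The function $F_1$ separates over the groups $\{1\},\{2,3\},\{4,5\},\dots$, and $F_2$ separates over $\{1,2\},\{3,4\},\dots$. Every summand except the one for $\{1\}$ is stationary at the origin. So a gradient or proximal step leaves any other zero group at zero.

Coordinates therefore appear one at a time. An odd coordinate first appears on the left third of the path, and an even one on the right third. Before coordinate $j+1$ can appear, coordinate $j$ must reach the opposite third. Only multiplication by $A^TA$ can carry it there, by one edge at a time.

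Hence, after fewer than $pn(J-2)$ multiplications, all coordinates $j>n(J-2)$ vanish at every node. Suppose, for a contradiction, that such a vector $x$ is an $\epsilon$-solution.

**Step 3.** We pass to a nearby feasible point. Let $\hat x$ minimize $f+m\|\cdot-x_\parallel\|^2$ over $\operatorname{null}(A)$, and put $u=\hat x-x_\parallel$. Then $\nabla f(\hat x)_\parallel=-2mu$.

Let $w=\nabla f(\hat x)-\nabla f(x)+m(\hat x-x)$. Cocoercivity gives $\|w\|^2/(2L)\le\langle w,u-x_\perp\rangle$. Therefore
$$-\frac{\epsilon^2}{2m}\le-\frac L2\|x_\perp\|^2\le\langle w,u\rangle\le-m\|u\|^2+\epsilon\|u\|.$$
It follows that $\|u\|\le3\epsilon/(2m)$ and $\|\nabla f(\hat x)_\parallel\|\le3\epsilon$.

Write $\hat x=(hy,\dots,hy)$ and $F=F_1+F_2$. We have $\|\nabla f(\hat x)_\parallel\|=Lh\sqrt p\,\|\nabla F(y)\|/(5\sqrt3)$. By Step 2, we also have $\|u\|\ge h\sqrt{3pn}\,|s_i|$ for $i\in\{J-1,J\}$. Our choice of $h$ gives
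$$\|\nabla F(y)\|\le\frac{15\sqrt3}{400\,n^{3/2}},\qquad|s_{J-1}|,|s_J|\le\frac1{400}.$$

**Step 4.** We show that no such $y$ exists. For $1\le i<J$, consider the direction that changes $\hat y_j$ at rate $[1-|j-ni|/n]_+$. Its norm in the variable $y$ is at most $\sqrt{2n}$. The derivative of $F$ along it is $d_i/n$, where
$$d_i=2s_i-s_{i-1}-s_{i+1}+\Upsilon'(s_i).$$
Thus $|d_i|\le15\sqrt6/400<1/10$.

If $\min_is_i<-1/30$, the minimum occurs at an interior index $i$. There $d_i\le-3|s_i|<-1/10$, which is impossible. So every $s_i\ge-1/30$.

Now let $i$ be the least index with $s_i\le1/2$. Since $s_0=1$ and $s_{J-1}\le1/400$, we have $1\le i<J$. Then
$$d_i\le2s_i-3|s_i|-\tfrac12+\tfrac1{30}<-\tfrac1{10},$$
a contradiction. Hence at least $pn(J-2)=\Omega(\kappa\sqrt{mL}\,\Delta/\epsilon^2)$ multiplications are needed. **Q.E.D.**
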